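# Solving Sparse Nonlinear ICA in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity of the mixing Jacobian can make nonlinear independent component analysis (ICA) identifiable without auxiliary variables. Existing guarantees, however, describe a global optimum of a nonconvex population objective, and leave open whether the sources can be computed. We show that undercompleteness makes the problem tractable. Let each of $m$ observed variables be an unknown smooth function of at most $d$ of $n$ sources. Suppose that the mixing is well conditioned, that any two sources share a small fraction of their children, and that each source is visible in the averages of its children. We give a polynomial-time algorithm that recovers $n$ and the Jacobian support from $O(\log m)$ unlabeled samples. It estimates the sources and the mixing function at a rate that depends on the dimensions only through $\log m$, and it tolerates locally dependent sources and adversarial corruption. For a broad class of random models the conditions hold once $m\ge Cn\log n$, within a constant factor of what is needed for every source to be observed at all. A minimax lower bound matches the nonparametric rate up to logarithmic factors, and visibility cannot be dropped unless noisy XOR is easy.

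## 1 Introduction

Nonlinear ICA seeks the latent sources $s$ behind observations $x=f(s)$ when $f$ is unknown. Independence alone does not determine them (Hyvärinen and Pajunen, 1999). A theory of the problem must therefore say which further structure singles out the sources, and also how to find them.

One line of work supplies the structure through auxiliary variables such as domain labels (Hyvärinen et al., 2019; Khemakhem et al., 2020). Finite-sample analyses exist in that setting, for empirical risk minimizers or under assumptions on the optimization landscape (Lyu and Fu, 2022; Jiang, 2026).

A second line is fully unsupervised and restricts which sources affect which observed variables. Moran et al. (2022) use variables with a single parent, and Zheng et al. (2022) introduce *Structural Sparsity*. Zheng and Zhang (2023) extend that theory to undercomplete mixing, where observed variables outnumber sources, and with auxiliary variables to dependent and grouped sources. They also find that random structures satisfy Structural Sparsity more often as the degree of undercompleteness grows. Later work weakens or replaces the structural condition (Matthes et al., 2025; Nguyen and Fu, 2025; Zheng et al., 2026a,b).

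These results characterize the best of all models that fit the population distribution. They do not bound the time needed to find it, or the number of samples needed when there are many sources. Kim and Zhou (2026) learn the support efficiently when every source has a child with no other parent, but their guarantees concern the structure only. Polynomial-time recovery is known for parametric models, including sparse linear dictionaries (Agarwal et al., 2014; Arora et al., 2014b), random threshold networks (Arora et al., 2014a), and smoothed polynomial maps (Chen et al., 2023). Nonparametric factor analysis gives rates for a small number of factors (Bodelet et al., 2020; Feng, 2023).

We prove that the regime singled out by Zheng and Zhang (2023) admits an efficient algorithm. It recovers the structure, the sources and a nonparametric mixing function in polynomial time, from a number of samples logarithmic in the dimension (Thm. 3.1). Its error has a floor that is exponentially small in the inverse overlap between sources. A second theorem removes the floor for stably injective mixing with logarithmically small overlap (Thm. 3.2). Both apply to random structures of essentially minimal size (Prop. 3.3), and we complement them with statistical and computational lower bounds (Props. 4.1 and 4.2). To our knowledge, this is the first polynomial-time recovery guarantee for nonlinear ICA with sparse nonparametric mixing and no side information.

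## 2 Preliminaries

The data-generating process is
$$x=f(s),\qquad s\in[0,1]^n,\qquad x\in\mathbb R^m. \tag{1}$$
Each source is uniform on $[0,1]$. This is a choice of scale, and all smoothness assumptions refer to it. The remaining indeterminacy is a *relabeling*: a permutation of the sources combined with reflections $s_j\mapsto1-s_j$.

**Definition 2.1.** The support $\mathcal F$ is the set of pairs $(i,j)$ with $\partial_jf_i\not\equiv0$. The parents of $x_i$ are $\mathrm{pa}(i)=\{j:(i,j)\in\mathcal F\}$, and the children of $s_j$ are $\mathrm{ch}(j)=\{i:(i,j)\in\mathcal F\}$.

In this notation, Structural Sparsity says that no set $\mathrm{ch}(j)$ is contained in another.

**Definition 2.2.** A *dependency graph* for a family of random variables is a graph on its indices such that any two disjoint subfamilies with no edge between them are independent.

**Definition 2.3.** The *mean traversal* of source $j$ is $\mu_{ij}(t)=\mathbb E f_i(t,s_{-j})$. Here $s_j$ is set to $t$ and the other sources keep their marginal law.

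Let $s^1,\dots,s^N$ be independent copies of $s$. We write $\mathbb E_N$ for the sample average, $\|u\|_N^2=\mathbb E_Nu^2$, and $|\cdot|$ for the Euclidean norm. A *$\sigma$-corrupted sample* is any $x^1,\dots,x^N\in[-1,1]^m$ with $\|x_i-f_i(s)\|_N\le\sigma$ for every $i$. It may be chosen after the sources are drawn. After the best relabeling, we measure errors by
$$\mathrm{err}_s^2=\frac1n\sum_j\|\hat s_j-s_j\|_N^2,\qquad \mathrm{err}_f^2=\frac1m\sum_i\int_{[0,1]^n}(\hat f_i-f_i)^2 .$$

Fix integers $d,\beta\ge2$ and $\kappa\in(0,1)$. Positive constants $c,C$ depend only on these. The norm $\|\cdot\|_{C^\beta}$ is the largest supremum of a partial derivative of order $0,\dots,\beta$. Algorithms receive the data, $d,\beta,\kappa$, and the degree bound $D$ below.

## 3 Recovery with undercompleteness and source dependence

**Theorem 3.1.** *Let the data be a $\sigma$-corrupted sample of size $N$ from model (1), and assume the following.*

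i. *(Local dependence) The sources have a dependency graph of maximum degree less than $d$. Any $2d$ or fewer sources have a joint density between $\kappa$ and $1/\kappa$.*

ii. *(Sparse smooth mixing) For all $i$ and $j$, $1\le|\mathrm{pa}(i)|\le d$, $|\mathrm{ch}(j)|\le D$ and $\|f_i\|_{C^\beta}\le1$. Moreover $\sup|\partial_jf_i|\ge\kappa$ for $(i,j)\in\mathcal F$.*

iii. *(Full rank) $|J_f(s)v|\ge\kappa\sqrt D\,|v|$ for all $s$ and $v$.*

iv. *(Visibility) $\sum_i(\mu_{ij}(t)-\mu_{ij}(t'))^2\ge\kappa^2D(t-t')^2$ for all $j,t,t'$.*

v. *(Small overlap) $|\mathrm{ch}(j)\cap\mathrm{ch}(k)|\le\rho D$ for $j\ne k$, where $\rho D\ge1$.*

*There is an algorithm running in time $(mN)^C$ with the following guarantee. If $\rho,\sigma\le c$ and $N\ge C\log m$, then with probability at least $1-1/(mN)$ it returns $n$ and, up to one common relabeling, the exact support $\mathcal F$ and estimates with*
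$$\mathrm{err}_s+\mathrm{err}_f\le C\left[\Big(\frac{\log(mN)}N\Big)^{\min(1/2,\ \beta/d)}+\sigma+e^{-c/\rho}\right]. \tag{2}$$

The proof is in Appx. A.1. All five assumptions concern the true model, and the theorem covers every model satisfying them. By comparison, the spanning condition of Zheng and Zhang (2023, Thm. 3.1) also involves the support of the estimated Jacobian. No observed variable needs to have a single parent, and $N$ may be much smaller than $n$.

Assumption v is a quantitative form of Structural Sparsity. Assumptions ii and iii give $|\mathrm{ch}(j)|\ge\kappa^2D$, so any $\rho<\kappa^2$ implies that condition. They also give
$$\kappa^2nD/d\le m\le nD. \tag{3}$$
Thus $D$ is the degree of undercompleteness up to a constant.

Assumption i includes unknown independent groups of at most $d$ mutually dependent sources. Each member of a group is recovered individually. Assumption iv holds, for example, when a fixed fraction of the children of each source are monotone in it with slopes bounded away from zero. Monotonicity is not required, and iii and iv are unaffected, up to constants, by adding a comparable number of further children. The term $\sigma$ covers small noise, rare outliers and weak violations of sparsity.

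The algorithm first obtains coarse estimates by applying principal component analysis to sets of correlated observed variables. It then repeats three steps:

1. Regress each observed variable on the current estimates of its parents.
2. Update the sources by a bounded number of gradient steps.
3. Replace each estimated source by its ranks across the sample, clipped to stay near the coarse estimate.

The difficulty is that errors in the sources cause regression errors of the same order, so the iteration has no obvious reason to make progress. The reason it does is that most children of $s_j$ have unrelated other parents. Their regression errors therefore nearly cancel in the update of $s_j$, except for a part that depends on $s_j$ alone. That part is an element-wise transformation, which the ranks remove. Each round halves the error until it reaches the level in (2).

The outline of a correlation graph followed by alternating minimization comes from dictionary learning (Agarwal et al., 2014; Arora et al., 2014b). The low-rank denoising follows the idea of Chatterjee (2015), and Bodelet et al. (2020) also estimate latent variables by assigning quantiles to samples.

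The last term in (2) comes from rare samples on which the coarse estimate fails. If the mixing is stably injective, these samples can be detected and discarded.

**Theorem 3.2.** *In addition to the assumptions of Thm. 3.1, let $\sigma=0$, $\rho\le c/\log m$, $N\ge m^C$, and*
$$|f(s)-f(s')|\ge\kappa\sqrt D\,|s-s'|\quad\text{for all }s,s'. \tag{4}$$
*With probability at least $1-1/m$, a polynomial-time algorithm returns $\hat f$, and source estimates for all but a fraction $1/m$ of the samples, with the following property. After a relabeling, there is an element-wise bijection $\psi$ of $[0,1]^n$, with slopes in $[1/2,2]$, such that the errors relative to $\psi(s)$ and $f\circ\psi^{-1}$ are at most $C(\log(mN)/N)^{1/d}$.*

The proof is in Appx. A.2. Every accuracy $\varepsilon$ is thus reached in time polynomial in $m$ and $1/\varepsilon$, up to the usual indeterminacy of nonlinear ICA.

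### 3.1 Results with random structures

Let $\Pi$ be a law on functions $g:[0,1]^d\to\mathbb R$ with $\|g\|_{C^\beta}\le1$ and $\sup|\partial_kg|\ge\kappa_0>0$ for every $k$. Assume that its support in the $C^1$ norm contains $d$ linearly independent linear functions. For small $\kappa_0$, any law with full support on this class qualifies. Independently for each $i$, draw a function from $\Pi$ and apply it to a uniformly random ordered tuple of $d$ distinct sources.

**Proposition 3.3.** *There is $\kappa=\kappa(\Pi)>0$ such that the following holds for every $A\ge2$. If $C_{A,\Pi}\,n\log n\le m\le n^A$, then with probability tending to one, Assumptions ii–v and Eq. (4) hold with $D=2dm/n$ and $\rho=1/(A\log m)$.*

The proof is in Appx. A.3. The floor in (2) is then $m^{-cA}$, which is negligible for any given polynomial sample size when $A$ is large. Conversely, if $m\le n\log n/(2d)$, the coupon collector bound shows that some source has no child with probability tending to one. For these models, efficient recovery therefore starts within a constant factor of the point where recovery becomes possible.

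## 4 Limits of recovery

The exponent $\beta/d$ in (2) cannot be improved, whatever the running time.

**Proposition 4.1.** *Let the sources be independent and $\sigma=0$. Let $f^\circ$ satisfy ii–v with $2\kappa$ in place of $\kappa$, with $\|f_i^\circ\|_{C^\beta}\le1/2$, $|\mathrm{pa}(i)|=d$ and $\rho\le\kappa^2$. For every estimator there is an $f$ with the same support, satisfying ii–v, for which $\mathbb E\,\mathrm{err}_f\ge cN^{-\beta/d}$.*

The proof is in Appx. A.4, and it applies even if the sources are observed. When $\beta\le d/2$ and the floor is negligible, hiding the sources thus costs at most a logarithmic factor.

Visibility plays a computational role. In the *noisy $d$-XOR problem*, one sees $\lceil n^{1.1}\rceil$ random $d$-subsets of $\{1,\dots,n\}$ and the parities of a uniform hidden vector $b\in\{0,1\}^n$ on them. Each parity is flipped independently with a constant probability. For odd $d\ge3$, it is a standard conjecture that no polynomial-time algorithm recovers 90% of $b$ with probability $1/2$ (see Alekhnovich, 2003; Feldman et al., 2015).

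**Proposition 4.2.** *Let $d\ge3$ be odd. There are an absolute constant $\varepsilon_0>0$ and a random family of models with the following properties.*

i. *With probability $1-o(1)$, the model satisfies Assumptions i–iii and v of Thm. 3.1, with a fixed $\kappa$ and $\rho=O(n^{-0.1})$, and $f$ is injective on $[0,1)^n$.*

ii. *Fix $\sigma\in(0,1/2)$. If a polynomial-time algorithm attains $\mathrm{err}_s\le\varepsilon_0$ with probability $1-o(1)$ from $\sigma$-corrupted samples of polynomial size $N\ge\log^2n$, then the conjecture fails for flip probability $\sigma^2$.*

The proof is in Appx. A.5. Under the conjecture, Structural Sparsity, undercompleteness and injectivity together do not suffice for efficient robust recovery.

## 5 Conclusion

Sparse undercomplete nonlinear ICA can be solved in polynomial time, without auxiliary variables or a parametric model, when the sources have small overlap and visible mean traversals. The number of samples grows only logarithmically with the dimension. The constants in our proof are very large, and we make no claim about practical performance. Sources that affect all observed variables are covered only when their influence is weak enough to count as corruption. Efficient recovery in the presence of strong dense sources is not established here.

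# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

We use constants
$$\epsilon\gg\epsilon_1\gg\epsilon_2\gg\theta\gg\eta\gg\lambda>0,$$
each chosen small enough in terms of $d,\beta,\kappa$ and those before it. In this proof, $c$ and $C$ do not depend on them unless a subscript says so. Put $\ell=\log(mN)/N$. We may assume that $\rho,\sigma\le\lambda$ and that $\ell$ is small in terms of $\lambda$.

For a set $S$ of sources, $\bar S$ consists of $S$ and its neighbors in the dependency graph, so $|\bar S|\le d|S|$. The norm $\|u\|_{\rm Lip}$ is the maximum of $\|u\|_\infty$ and the Lipschitz constants of $u$ in each variable. We use three elementary facts.

- **(F1)** A matrix supported on $\mathcal F$, with entries bounded by $a$, has operator norm at most $a\sqrt{dD}$.
- **(F2)** Let $u$ be defined on $[0,1]^k$, with $k\le2d$. If $\|u\|_{\rm Lip}\le C$, then $\|u\|_\infty^{k+1}\le C\int|u|$. If $\|u\|_{C^2}\le C$, then $\|u\|_{\rm Lip}^2\le C\|u\|_\infty$.
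- **(F3)** At most $|S||T|\rho D$ observed variables have one parent in $S$ and a different parent in $T$.

#### Concentration

Call $s$ *$j$-typical* if, for every $t\in[0,1]$,
$$\Big|\sum_{i\in\mathrm{ch}(j)}\big(f_i(s)-\mu_{ij}(s_j)\big)\big(\mu_{ij}(s_j)-\mu_{ij}(t)\big)\Big|\le\epsilon_1D. \tag{5}$$

**Lemma A.1.** *Conditionally on any $2d$ or fewer sources, $s$ fails to be $j$-typical with probability at most $e^{-c_{\epsilon_1}/\rho}$.*

*Proof.* Let $T$ consist of the given sources and $j$, and condition on $s_T$. By (F3), at most $C\rho D$ children of $j$ have another parent in $\bar T$. They contribute at most $C\rho D$ to (5).

The other parents of the remaining children are jointly independent of $s_T$. The remaining terms are therefore centered, and they are bounded by $4$. Join two of them if their other parents coincide or are adjacent. By (F3), this is a dependency graph of degree at most $C\rho D$.

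By Janson (2004, Thm. 2.1), a sum of $k$ centered variables bounded by $b$, with a dependency graph of degree less than $\Delta$, exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2b^2k\Delta))$. Apply this with $a=\epsilon_1D/4$ on a grid of values of $t$ of mesh $\epsilon_1/8$. The sum in (5) is $2D$-Lipschitz in $t$, so a union bound proves the claim. ∎

A *spline* is a continuous function of at most $d$ sources that, on each cell of the uniform grid of mesh $h$, is a polynomial of degree at most $q$ in each variable. The constant $q=q(\epsilon_2)$ is fixed in Lemma A.4. We take $1/h=\lfloor(c_{\epsilon_2}/\ell)^{1/d}\rfloor$, and may assume $h\le\lambda$.

**Lemma A.2.** *With probability at least $1-1/(mN)$, the following hold.*

- **(E1)** *$|\mathbb E_Nu-\mathbb Eu|\le\lambda\|u\|_{\rm Lip}$ for every function $u$ of at most $2d$ sources.*
- **(E2)** *For each source and each $r$, its $r$-th smallest sample value is within $C\sqrt\ell$ of $r/N$.*
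- **(E3)** *$|\mathbb E_N[vv']-\mathbb E[vv']|\le\epsilon^2(\mathbb Ev^2\,\mathbb Ev'^2)^{1/2}$ for all splines $v,v'$.*
- **(E4)** *For each $j$, at most a fraction $C(e^{-c_{\epsilon_1}/\rho}+\ell)$ of the samples are not $j$-typical.*

*Proof.* Since $n\le m$, there are at most $m^C$ sets of sources to consider. Apply Hoeffding's inequality on a finite net of the Lipschitz unit ball for (E1), and the Dvoretzky–Kiefer–Wolfowitz inequality for (E2). Lemma A.1 and Chernoff's bound give (E4).

For (E3), fix two sets of sources. Let $\Phi,\Phi'$ be the vectors of $L^2(\mathbb P)$-orthonormal basis functions of their spline spaces. Equivalence of norms on a cell and the lower density bound give $\sup v^2\le b\,\mathbb Ev^2$, where $b=C_qh^{-d}$. Hence $|\Phi|^2,|\Phi'|^2\le b$, and both dimensions are at most $b$.

The matrix Bernstein inequality (Tropp, 2012, Thm. 1.6) concerns a sum of independent centered $d_1\times d_2$ matrices $M_p$ of norm at most $R$. If $\sum\mathbb EM_pM_p^\top$ and $\sum\mathbb EM_p^\top M_p$ have norm at most $V$, then the sum exceeds $a$ in norm with probability at most $(d_1+d_2)\exp(-a^2/(2V+2Ra/3))$. For the centered matrices $\Phi\Phi'^\top$ we may take $R=2b$ and $V=Nb$. The failure probability is at most $2b\exp(-cN\epsilon^4/b)$, and the choice of $h$ permits a union bound. ∎

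The rest of the proof is deterministic on these events. The events and the assumptions are preserved by relabeling.

#### Initialization

**Lemma A.3.** *In polynomial time one can find $n$ and, after a relabeling, the support $\mathcal F$ and the following.*

(a) *Polynomials $f_i^0$ in the variables $\mathrm{pa}(i)$, of degree at most $C_{\epsilon_2}$, with $\|f_i^0\|_{C^2}\le2$ and $\|f_i^0-f_i\|_{\rm Lip}\le\epsilon_1$.*

(b) *An efficiently computable map $y^0:[-1,1]^m\to[0,1]^n$ such that $|y_j^0(x)-s_j|\le\epsilon$ whenever $s$ is $j$-typical and $\sum_{i\in\mathrm{ch}(j)}|x_i-f_i(s)|\le\epsilon_1D$.*

*Proof.* **Step 1: denoising.** For each observed variable $a$, let $\Gamma_a$ be the set of $i$ whose sample covariance with $x_a$ exceeds $\sqrt\lambda$ in absolute value. Let $X$ be the data matrix with columns $\Gamma_a$. Put $L=\lceil\lambda^{-1/3}\rceil$, and compute the best approximation $U$ of $X$ of rank at most $d^2L$ in Frobenius norm.

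By (E1), sample covariances are within $C\lambda$ of the covariances of $f(s)$. So every $i\in\Gamma_a$ has a parent in $G=\overline{\mathrm{pa}(a)}$, and $|\Gamma_a|\le d^2D$. Call a variable with a parent in $G$ *clean* if that parent, denoted $j(i)$, is its only parent in $\bar G$. By (F3), at most $C\rho D$ variables with a parent in $G$ are not clean.

For clean $i\in\Gamma_a$, set $V_i=\mu_{i,j(i)}(s_{j(i)})$ and $Z_i=f_i(s)-V_i$. Set both to zero for the other columns. If the parents of a clean $i'$ other than $j(i')$ avoid $\overline{\mathrm{pa}(i)}$, then integrating them out gives $\mathbb EZ_iZ_{i'}=0$. For each $i$, this leaves at most $C\rho D$ nonzero expectations, by (F3). By (E1), the matrix $(\mathbb E_NZ_iZ_{i'})$ has absolute row sums at most $C\lambda D$. Thus the sample matrix $Z$ satisfies $\|Z\|_{\rm op}^2\le C\lambda ND$.

Round each source in $G$ to one of $L$ values. This turns $V$ into a matrix $V'$ of rank at most $d^2L$, changing each entry by at most $1/L$. We can write $X=V'+Z+Y$, where
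$$\|Y\|_F\le C(1/L+\sigma+\sqrt\rho)\sqrt{ND}\le C\lambda^{1/3}\sqrt{ND}.$$
Optimality of $U$ gives
$$\|U-V'\|_F^2\le2\langle Z+Y,U-V'\rangle\le2\big(\sqrt{2d^2L}\,\|Z\|_{\rm op}+\|Y\|_F\big)\|U-V'\|_F .$$
Hence $\sum_i\|U_i-V_i\|_N^2\le C\lambda^{2/3}D$. Call a column *accurate* if it is clean and $\|U_i-V_i\|_N\le\lambda^{1/6}$. At most $C\lambda^{1/3}D$ columns are not accurate.

**Step 2: functions of one source.** A *feature* is a column of one of the matrices $U$ that has sample standard deviation at least $\theta$ and is within $\eta$, in $\|\cdot\|_N$, of at least $\lambda^{1/4}D$ columns of the same matrix. One of those columns must be accurate. So each feature $u$ satisfies
$$\|u-\mu_u(s_{j_u})\|_N\le2\eta \tag{6}$$
for some source $j_u$ and some 1-Lipschitz $\mu_u:[0,1]\to[-1,1]$. The range of $\mu_u$ has length at least $\theta$.

We claim that for every $j$ and $|t-t'|\ge\sqrt\theta$, there are a feature $u$ and a child $i$ of $j$ with
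$$\|u-\mu_{ij}(s_j)\|_N\le\eta,\qquad|\mu_{ij}(t)-\mu_{ij}(t')|\ge\kappa|t-t'|/2. \tag{7}$$
The functions $\mu_{ij}$ are 1-Lipschitz, so by visibility at least $3\kappa^2D/4$ children satisfy the second inequality. For these children, $\mathrm{Var}\,\mu_{ij}(s_j)\ge c\theta^{3/2}\ge4\theta^2$. Discard the at most $d\rho D$ of them that have another parent adjacent to $j$. By compactness of the Lipschitz ball, the rest contain a set $H$ of size at least $c_\eta D$ whose functions $\mu_{ij}$ are pairwise within $\eta/2$ uniformly.

Fix $a\in H$ and consider Step 1 for this $a$. For clean $i\in H$, integrate out the other parents of $i$ and then those of $a$. This gives
$$\mathrm{Cov}(f_a,f_i)=\mathrm{Cov}\big(\mu_{aj}(s_j),\mu_{ij}(s_j)\big)\ge\theta^2,$$
so $i\in\Gamma_a$. At least $(c_\eta-C\lambda^{1/3})D\ge\lambda^{1/4}D$ members of $H$ are therefore accurate. Their columns are pairwise within $\eta$ and have sample standard deviation at least $\theta$. They are features, which proves (7).

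**Step 3: grouping the features.** Use the maximum norm on $\mathbb R^2$, and fix a finite $\eta$-net of the 1-Lipschitz curves $[0,1]\to[-1,1]^2$. Join features $u,u'$ if the sample mean distance from $(u,u')$ to some curve in the net is at most $5\eta$. If $j_u=j_{u'}$, they are joined by (6).

Suppose $j_u\ne j_{u'}$. The image of Lebesgue measure under a 1-Lipschitz function dominates Lebesgue measure on its range. By Assumption i, the law of $(\mu_u(s_{j_u}),\mu_{u'}(s_{j_{u'}}))$ thus dominates $\kappa$ times Lebesgue measure on a square of side $\theta$. The $w$-neighborhood of a curve in the net has area at most $Cw$. Taking $w=c\theta^2$ shows that the expected distance to the curve is at least $c\theta^4$. By (E1) and (6), the features are not joined.

Taking $u'=u$ shows that $j_u$ is unique. The groups are therefore in bijection with the sources, and their number is $n$.

**Step 4: ordering the samples.** In the group of source $j$, choose a maximal $\theta$-separated set $u_1,\dots,u_k$ in $\|\cdot\|_N$. By (6) and compactness, $k\le C_\theta$. By (E1) and (F2), each function $\mu_{ij}$ in (7) is uniformly within $C\sqrt\theta$ of some $\mu_{u_l}$. Hence $\Psi=(\mu_{u_1},\dots,\mu_{u_k})$ satisfies
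$$\tfrac\kappa2|t-t'|-C\sqrt\theta\le|\Psi(t)-\Psi(t')|_\infty\le|t-t'|\quad\text{for all }t,t'. \tag{8}$$
Fix a finite $\theta$-net of the curves in $[-1,1]^k$ satisfying (8). Minimize
$$\mathbb E_N\big|(u_1,\dots,u_k)-\hat\Psi(\tilde s_j)\big|_\infty$$
over $\hat\Psi$ in the net and over all arrangements $\tilde s_j^1,\dots,\tilde s_j^N$ of $1/N,\dots,N/N$. This is a bounded number of assignment problems. By (6) and (E2), the true ranks achieve at most $2\theta$. The minimizer therefore satisfies $\mathbb E_N|\Psi(s_j)-\hat\Psi(\tilde s_j)|_\infty\le3\theta$.

Draw $(t,\tilde t)$ and $(t',\tilde t')$ independently from the empirical law of $(s_j,\tilde s_j)$. By (8),
$$\mathbb E\big(\tfrac\kappa2|t-t'|-|\tilde t-\tilde t'|\big)_++\mathbb E\big(\tfrac\kappa2|\tilde t-\tilde t'|-|t-t'|\big)_+\le C\sqrt\theta .$$
Both marginal distribution functions are within $\theta$ of the uniform one. Any weak limit of laws with these properties, as $\theta\to0$, has uniform marginals and is supported on the graph of a bi-Lipschitz bijection of $[0,1]$. That bijection preserves Lebesgue measure, so it is the identity or the reflection. By compactness, for $\theta$ small in terms of $\epsilon_2$, we obtain after a relabeling
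$$\|\tilde s_j-s_j\|_N\le\epsilon_2\quad\text{for every }j. \tag{9}$$

**Step 5: the support.** For each number of variables up to $d$, fix finitely many polynomials of $C^2$ norm at most $2$ that approximate the $C^2$ unit ball uniformly within $\epsilon_2$. For each $i$, minimize $\|x_i-g(\tilde s_S)\|_N$ over sets $S$ of at most $d$ sources and these polynomials $g$.

By (9), the minimum is at most $C\epsilon_2$, and the minimizer satisfies $\|f_i(s)-g(s_S)\|_N\le C\epsilon_2$. This difference involves at most $2d$ sources. So (E1), the lower density bound and (F2) give $\|f_i-g\|_{\rm Lip}\le\epsilon_1$. By Assumption ii,
$$\mathrm{pa}(i)=\{j\in S:\sup|\partial_jg|>\kappa/2\}.$$
Setting the other arguments of $g$ to zero gives $f_i^0$ and proves (a).

**Step 6: the coarse encoder.** Put $\hat\mu_{ij}(t)=\mathbb E_Nf_i^0(t,\tilde s_{-j})$. By (9) and (E1), it is uniformly within $2\epsilon_1$ of $\mu_{ij}$. Let $y_j^0(x)$ minimize
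$$D^{-1}\sum_{i\in\mathrm{ch}(j)}(x_i-\hat\mu_{ij}(t))^2$$
over a grid of mesh $\epsilon_1$. Under the hypotheses of (b), expand the square and use (5). Up to a term independent of $t$ and an error of at most $C\epsilon_1$, the criterion equals $D^{-1}\sum_i(\mu_{ij}(t)-\mu_{ij}(s_j))^2$. Visibility gives $\kappa^2(y_j^0(x)-s_j)^2\le C\epsilon_1$, which proves (b). ∎

#### Refinement

For arrays indexed by sources and by observed variables, respectively, put
$$\|a\|^2=\frac1n\sum_j\|a_j\|_N^2,\qquad\|b\|^2=\frac1{nD}\sum_i\|b_i\|_N^2 .$$
For vectors of functions, use the same formulas with Lebesgue $L^2$ norms.

Let $W=J_{f^0}$ and $\tau=1/(4d)$. By (F1), both $W$ and $D^{-1}W^\top$ are bounded by $C$ in these norms. By (F1) and Assumption iii, at every point,
$$\|I-\tau D^{-1}W^\top W\|_{\rm op}\le1-\kappa^2/(16d). \tag{10}$$
Fix $K=K(d,\kappa)$ such that the $K$-th power of this bound is at most $1/16$.

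Each grid cell has equally spaced interpolation nodes, $\beta+1$ along each axis. Let $\mathcal G$ consist of the maps $g$ such that:

- $g_i$ is a spline in the variables $\mathrm{pa}(i)$, of degree at most $\beta$ in each;
- on each cell, $g_i-f_i^0$ and its first partial derivatives are bounded by $\epsilon$ at the nodes.

This is a polytope of polynomial size. The nodal interpolant $I_hf$ satisfies $\|I_hf_i-f_i\|_\infty\le Ch^\beta$ and $\|I_hf_i-f_i\|_{\rm Lip}\le Ch$, so it lies in $\mathcal G$. On a cell, the polynomials $g_i-I_hf_i$ and their partial derivatives are controlled by their values at the nodes. Hence $\|g_i-f_i^0\|_{\rm Lip}\le C\epsilon$ for every $g\in\mathcal G$.

Starting from an array $y=y^0$, one round consists of the following steps.

1. Let $\hat f$ minimize $\|x-g(y)\|$ over $g\in\mathcal G$.
2. For each sample, set $v_0=0$ and, for $k<K$,
$$v_{k+1}=v_k+\tau D^{-1}W(y)^\top\big(x-\hat f(y)-W(y)v_k\big).$$
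3. Replace each column of $y+v_K$ by its ranks divided by $N$. Clip each entry to within $\epsilon$ of the corresponding entry of $y^0$. The result is the new $y$.

**Lemma A.4.** *Suppose that points $z^1,\dots,z^N\in[0,1]^n$, a map $f^*\in\mathcal G$ and a number $\nu\ge1/N$ satisfy the following.*

(a) *$\|x-f^*(z)\|\le\nu$, and $|y_j^{0,p}-z_j^p|\le\epsilon$ for all but a fraction $\nu^2$ of the pairs $(p,j)$.*

(b) *The $r$-th smallest value of each $z_j$ is within $\nu$ of $r/N$.*

(c) *(E3) holds for the points $z^p$, with $\mathbb E$ taken under some law that satisfies Assumption i with $\kappa/2$ in place of $\kappa$.*

*Then after $\lceil\log_2N\rceil$ rounds and a final regression, $\|y-z\|+\|\hat f-f^*\|\le C\nu$.*

*Proof.* Consider one round. Put $\delta=y-z$, $\phi=\hat f-f^*$ and $B=\|\delta\|+\nu$.

**Regression.** We have $\|\phi_i\|_{\rm Lip}\le C\epsilon$. Optimality gives $\|\phi(y)\|\le2\|x-f^*(y)\|\le CB$. Hence $\|\phi(z)\|\le CB$, and (c) gives
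$$\|\phi\|\le CB. \tag{11}$$

**Linearization.** Call $(p,i)$ *exceptional* if the second condition in (a) fails at $(p,j)$ for some parent $j$ of $i$. There are at most $\nu^2NnD$ such pairs. So an array with bounded entries supported on them has norm at most $C\nu$.

At any other pair, all parents satisfy $|\delta_j|\le2\epsilon$. There the entries of row $i$ of $W(y)-W(z)$ are at most $C\epsilon$, and the remainder $Q=\hat f(y)-\hat f(z)-W(y)\delta$ satisfies $|Q_i|\le C\epsilon\sum_{j\in\mathrm{pa}(i)}|\delta_j|$.

Let $e_k=y+v_k-z$, so that $e_0=\delta$ and
$$x-\hat f(y)-W(y)v_k=(x-f^*(z))-Q-\phi(z)-W(y)e_k .$$
By induction over $k\le K$, the entries of $e_k$ are bounded by $C$ and $\|e_k\|\le CB$. Replace $W(y)$ by $W(z)$, treating exceptional and other pairs separately. This gives
$$e_{k+1}=e_k-\tau D^{-1}W(z)^\top\big(\phi(z)+W(z)e_k\big)+R_k,\qquad\|R_k\|\le C(\epsilon B+\nu). \tag{12}$$

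**The element-wise part.** For $r=(r_i)$, with $r_i$ a function of the parents of $i$, define
$$Ar=D^{-1}W^\top r,\qquad(\bar Ar)_j(t)=\mathbb E\,(Ar)_j(t,z_{-j}).$$
The expectation uses the marginal of $z_{-j}$ under the law in (c). Set
$$\xi_0=0,\qquad r_k=\phi+W\xi_k,\qquad\xi_{k+1}=\xi_k-\tau\bar Ar_k .$$
The $j$-th component of $\xi_k$ depends on $z_j$ alone. Jensen's inequality and the upper density bound give $\|\bar Ar\|\le C\|r\|$. By induction and (11), for $k\le K$,
$$\|\xi_{k,j}\|_{\rm Lip}\le C\epsilon,\qquad\|r_k\|\le CB .$$
For $k<K$, the products $W_{ij}r_{k,i}$ and their averages are splines, provided $q$ is at least $\beta$ plus $2K$ times the degree bound of Lemma A.3(a). This fixes $q$.

**Cancellation.** Fix $k<K$ and $j$. For $i\in\mathrm{ch}(j)$, let $w_i$ be $W_{ij}r_{k,i}$ minus its average over the variables other than $z_j$. Then
$$(Ar_k-\bar Ar_k)_j=D^{-1}\sum_iw_i,\qquad\mathbb Ew_i^2\le C\int r_{k,i}^2 .$$
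If $\mathrm{pa}(i')\setminus\{j\}$ avoids $\overline{\mathrm{pa}(i)}$, then integrating out those variables gives $\mathbb Ew_iw_{i'}=0$. By (F3), each row of the symmetric matrix $(\mathbb Ew_iw_{i'})$ has at most $d^2\rho D$ nonzero entries. Applying (c) to each pair, we obtain
$$\mathbb E_N\Big(\sum_iw_i\Big)^2\le(d^2\rho+\epsilon^2)D\sum_i\mathbb Ew_i^2 .$$
Sum over $j$, and recall that each $i$ occurs at most $d$ times. Since $\rho\le\epsilon^2$,
$$\|(Ar_k-\bar Ar_k)(z)\|\le C\epsilon B. \tag{13}$$
Subtracting the recursion for $\xi_k$ from (12) gives
$$e_{k+1}-\xi_{k+1}(z)=\big(I-\tau D^{-1}W(z)^\top W(z)\big)\big(e_k-\xi_k(z)\big)-\tau(Ar_k-\bar Ar_k)(z)+R_k .$$
Let $\chi_j(t)=t+\xi_{K,j}(t)$, which has slope at least $1/2$. By (10), (12) and (13),
$$\|y+v_K-\chi(z)\|\le\|\delta\|/16+C(\epsilon B+\nu). \tag{14}$$

**Ranks.** Let $a$ be column $j$ of $y+v_K$. Let $z'$ be the rearrangement of the sample values of $z_j$ in the same order as $a$. Since $\chi_j$ is increasing, the rearrangement inequality gives $\|a-\chi_j(z')\|_N\le\|a-\chi_j(z_j)\|_N$. Therefore
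$$\|z'-z_j\|_N\le2\|\chi_j(z')-\chi_j(z_j)\|_N\le4\|a-\chi_j(z_j)\|_N .$$
By (b), the normalized ranks of $a$ are within $\nu$ of $z'$. Clipping can increase the error only on the fraction $\nu^2$ of entries excluded in (a). So (14) yields
$$\|y_{\rm new}-z\|\le(1/4+C\epsilon)\|\delta\|+C\nu\le\|\delta\|/2+C\nu .$$
Iterating, and applying (11) to the final regression, proves the lemma. ∎

To prove the theorem, apply Lemma A.4 with $z^p=s^p$, $f^*=I_hf$ and $y^{0,p}=y^0(x^p)$. By Lemma A.3(b), (E4) and Markov's inequality, the fraction of entries with initial error above $\epsilon$ is at most
$$C(e^{-c_{\epsilon_1}/\rho}+\ell)+\sigma^2/\epsilon_1^2 .$$
Together with (E2), (E3) and (3), this verifies (a)–(c) for
$$\nu=C_{\epsilon_1}\big(h^\beta+\sqrt\ell+\sigma+e^{-c_{\epsilon_1}/(2\rho)}\big).$$
By (3) and the choice of $h$, the conclusion of the lemma is (2).

All nets have constant size. The remaining operations are searches over sets of at most $d$ sources, sorting, assignment problems, singular value decompositions and convex quadratic programs. The last two are needed only to inverse-polynomial accuracy. The total time is $(mN)^C$. ∎

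### A.2 Proof of Theorem 3.2

We keep the constants of Appx. A.1. Run that algorithm on a pilot sample of size $m^{C'}\le N/m^2$. Take $C'$ large and the constant in $\rho\le c/\log m$ small. Then (2) is below any prescribed negative power of $m$. By (F2), the pilot estimate $\tilde f$ satisfies
$$\sup_s|\tilde f(s)-f(s)|\le\lambda .$$
From now on, condition on a successful pilot.

**A test for correct decoding.** For each remaining sample $x=f(s)$, start at $y=y^0(x)$. Repeat the following $C_\lambda\log m$ times: replace $y$ by
$$y+\tau D^{-1}W(y)^\top(x-\tilde f(y)),$$
and project onto the box $\{y\in[0,1]^n:|y-y^0(x)|_\infty\le\epsilon\}$. Accept the sample if at the end $|x-\tilde f(y)|\le\sqrt{\lambda D}$. By (4), every accepted sample satisfies $|y-s|\le C\sqrt\lambda$.

Conversely, suppose $s$ is $j$-typical for all $j$. Then $s$ lies in the box. Throughout the box, the entries of $J_f$ are within $C\epsilon$ of those of $W(y)$. By (10) and (F1), each step replaces $|y-s|$ by at most $(1-c)|y-s|+C\lambda$. The final residual is at most $C\lambda\sqrt D$, so the sample is accepted.

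**The accepted law.** Acceptance is a fixed event $\mathcal A$ in the source space. By Lemma A.1, for $|S|\le2d$,
$$\mathbb P(\mathcal A^c\mid s_S)\le ne^{-c_{\epsilon_1}/\rho}\le\gamma:=\lambda/m^2 .$$
By Markov's inequality, the fraction of rejected samples is at most $1/(2m)$, except with probability $2\lambda/m$. The accepted samples are independent draws from $\mathbb P(\cdot\mid\mathcal A)$. Conditioning on $\mathcal A$ multiplies the density of any $2d$ or fewer sources by a factor in $[1-\gamma,1+2\gamma]$.

Let $\psi_j$ be the distribution function of $s_j$ given $\mathcal A$. Then $|\psi_j'-1|\le2\gamma$ almost everywhere. On the accepted samples, $z=\psi(s)$ has exactly uniform marginals.

**Refinement.** Apply Lemma A.4 to the accepted samples, starting from the decoded values $y$, with $h$ chosen for their number. We check its hypotheses.

Condition (b) holds with $\nu\ge C\sqrt\ell$, as in (E2).

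For (c), use the unconditioned law of $\psi(s)$, which satisfies Assumption i with $\kappa/2$. The proof of (E3) applies under the accepted law, with $\epsilon^2/4$ in place of $\epsilon^2$. Passing to the unconditioned law changes $\mathbb E[vv']$ by at most $2\gamma\,\mathbb E|vv'|$. So (c) holds.

For (a), every initial entry is within $C\sqrt\lambda+2\gamma\le\epsilon$ of $z$. Also $x=(f\circ\psi^{-1})(z)$ and $\|f_i\circ\psi^{-1}-f_i\|_{\rm Lip}\le C\gamma$. Let $L_h$ denote multilinear interpolation on the grid, which does not increase $\|\cdot\|_{\rm Lip}$. Then
$$f^*=I_hf+L_h(f\circ\psi^{-1}-f)$$
belongs to $\mathcal G$, and each of its components is uniformly within $Ch$ of the corresponding component of $f\circ\psi^{-1}$.

The lemma applies with $\nu=C(h+\sqrt\ell)$, which is of order $\ell^{1/d}$ because $d\ge2$. The failure probabilities sum to less than $1/m$. ∎

### A.3 Proof of Proposition 3.3

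The number of children of a source is binomial with mean $dm/n$. By Chernoff's bound, all these numbers are at most $D$ with probability $1-o(1)$. This gives ii.

The overlap of two sources is binomial with mean at most $md^2/n^2$. For $t=\rho D\ge3$, the probability that it exceeds $t$ is at most
$$\Big(\frac{emd^2}{n^2t}\Big)^t=\Big(\frac{edA\log m}{2n}\Big)^t=o(n^{-2}).$$
This gives v.

Let $a_1,\dots,a_d$ be the gradients of the linear functions in the support of $\Pi$. Let $b>0$ be the least eigenvalue of $\sum_ka_ka_k^\top$. Choose $\alpha\le\sqrt b/(4d)$ so that the $C^1$ balls of radius $\alpha$ around these functions are disjoint. Each ball has probability at least some $p>0$. By independent thinning, mark each row with type $k$ with probability exactly $p$, and only when its function lies in the $k$-th ball.

On the marked rows, write $f(s)=Ms+R(s)$, where $M$ uses the corresponding linear functions. Then $\mathbb EM^\top M\succeq(bpdm/n)I$. We use the matrix Chernoff bound (Tropp, 2012, Thm. 1.1): if independent positive semidefinite $n\times n$ matrices have norm at most $r$ and expected sum at least $\mu I$, then their sum is at least $\mu I/2$ with probability at least $1-ne^{-\mu/(8r)}$. With probability $1-o(1)$, the least singular value of $M$ is thus at least
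$$\omega=\sqrt{bpdm/(2n)} .$$
With probability $1-o(1)$, each source also has at most $2pd^2m/n$ marked children. As in (F1), $R$ then has Lipschitz constant at most $\alpha\sqrt{2pd^3m/n}\le\omega/2$.

It follows that $|f(s)-f(s')|\ge(\omega/2)|s-s'|$, which gives (4) and iii. Averaging $f(t,s_{-j})-f(t',s_{-j})$ leaves the linear part unchanged and preserves the bound on $R$. This gives iv. ∎

### A.4 Proof of Proposition 4.1

Divide $[0,1]^d$ into $L^d$ equal cells, where $L=\lceil(2N)^{1/d}\rceil$. Fix a nonzero smooth function of $C^\beta$ norm at most one, supported inside the unit cube. To each $f_i^\circ$, on each cell, add a rescaled copy multiplied by $\alpha L^{-\beta}$ and an independent random sign. The perturbation has $C^\beta$ norm at most $\alpha$. For a small constant $\alpha$, the resulting $f$ satisfies ii–v by (F1).

For each $i$, at least half of the cells contain no sample. Flip the signs in those cells to obtain $f'$. The two maps give the same data, and they are exchangeable given the data and the sources. Their root mean square distance is at least $c\alpha L^{-\beta}$.

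We check that no relabeling of $f$ reduces this distance. Suppose that it moves or reflects $k$ sources. Only their children, at most $kD$ rows, are affected. Before relabeling, these rows contribute at most $4\alpha^2kD$ to the total squared distance. Afterwards, each of the $k$ sources contributes at least $cD$ through its children:

- If $s_j$ is fed into a different slot $j'$, then at least $\kappa^2D$ rows lie in $\mathrm{ch}(j)\setminus\mathrm{ch}(j')$. In each of them the difference has a partial derivative of size at least $\kappa$, so its $L^2$ norm is at least $c$ by (F2).
- If $s_j$ is reflected in place, average over the other sources and apply visibility to $t$ and $1-t$.

Each row is counted at most $d$ times. The affected rows thus contribute at least $ckD$, which exceeds $4\alpha^2kD$ for small $\alpha$.

Distance minimized over relabelings satisfies the triangle inequality. So the errors of any estimator for $f$ and $f'$ sum to at least $cN^{-\beta/d}$. Taking expectations proves the claim. ∎

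### A.5 Proof of Proposition 4.2

Take independent sources, $M=\lceil n^{1.1}\rceil$ random $d$-subsets $e$, and $\alpha=(4\pi)^{-\beta}$. The observed variables are:

- for each $e$, the pair $\alpha\cos(2\pi\sum_{j\in e}s_j)$ and $\alpha\sin(2\pi\sum_{j\in e}s_j)$;
- for each $j$, $\lceil M/n\rceil$ copies of the pair $\alpha\cos4\pi s_j$ and $\alpha\sin4\pi s_j$.

With probability $1-o(1)$, each source has $O(M/n)$ children and any two sources share $O(1)$ children. The second kind of variable gives iii. So i–iii and v hold.

The observations determine $s$ modulo $1/2$. They also determine the parities of the bits $b_j=\lfloor2s_j\rfloor$ on every $e$. A set of $w$ sources meets a random $d$-subset in an odd number of points with probability at least $cw/n$. To see this, use intersections of size one when $w\le n/2$, and of size $d$ otherwise. Since $\sum_{w\ge1}n^we^{-cwM/n}=o(1)$, the parities determine $b$ with probability $1-o(1)$. This proves injectivity.

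Given a noisy XOR instance, use its subsets to define $f$. Simulate $N$ samples, and in each one negate each pair of the first kind independently with probability $\sigma^2$. With probability $1-o(1)$, the result is a $\sigma$-corrupted sample.

Now replace one uniformly chosen sample in the second half. Draw $r_j$ uniformly from $[0,1/2)$, and let the new sample have sources $s_j=r_j+b_j/2$, where $b$ is the hidden vector. Its observations, including the sign flips, can be computed from $r$ and the noisy parities. The law of the data is unchanged, and the replaced position is independent of the data and the sources.

Run the assumed algorithm. By solving an assignment problem, choose the relabeling that best matches the known sources in the first half. On that half, any two distinct columns among $s_j$ and $1-s_j$, for $j\le n$, have mean square distance at least $1/7$ with probability $1-o(1)$. The chosen relabeling therefore agrees with the optimal one on all but a fraction $O(\varepsilon_0^2)$ of the sources. Its mean square error over all samples is then $O(\varepsilon_0^2)$.

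By Markov's inequality, with probability at least $0.9-o(1)$ the same order of error holds on the replaced sample. Given $r_j$, the bit $b_j$ is recovered whenever $|\hat s_j-s_j|<1/4$. For a small absolute constant $\varepsilon_0$, this recovers 90% of $b$. ∎
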